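\documentclass[10pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{parskip,amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tref}{\theta_{\mathrm{ref}}}
\newcommand{\tret}{\theta_{\mathrm{retr}}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\NPO}{\mathrm{NPO}}
\newcommand{\RT}{\mathrm{RT}}
\newcommand{\GA}{\mathrm{GA}}

\title{Negative Preference Optimization at the Right Temperature:\\ From Slow Divergence to Optimal Retraining}
\author{Claude}
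\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Negative Preference Optimization (NPO) is a standard objective for removing training data from language models. Its original guarantee is that it diverges more slowly than gradient ascent (GA). This leaves open whether NPO unlearns, that is, whether it approaches the model retrained without the deleted data.

We prove that it does, at the right temperature. Suppose that $m$ of $n$ samples are deleted at random from a smooth, well-specified, possibly nonconvex model of dimension $d\ll m$. Then NPO with inverse temperature $\beta=2n/m$ settles at the retrained model, up to relative error $O(\sqrt{d/m})$. It needs no retain data, no Hessian and no early stopping, even when 90\% of the data is deleted. For $\beta<2$ it escapes exponentially fast. We also prove that no algorithm using only the trained model and the forget set has a better rate. For memorized, nearly orthogonal data with $d\gg n$, NPO with large $\beta$ is again optimal, up to a logarithm, while GA can fail at every stopping time.
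\end{abstract}

\section{Introduction}

Machine unlearning asks for the model that training would have produced had some samples been absent. Retraining gives this model but is expensive, and the remaining data may be unavailable. Methods for large language models therefore fine-tune the trained model against the samples to be forgotten.

\citet{zhang} showed that the simplest such method, gradient ascent, suffers catastrophic collapse. They replaced it by Negative Preference Optimization, which came much closer to retraining on synthetic tasks and on TOFU \citep{maini}. Their theorem says that, for nearly orthogonal logistic regression, GA diverges linearly and NPO logarithmically. The retrained model does not appear in that theorem. They also suggested that some divergence is necessary, and they chose the inverse temperature $\beta$ in their synthetic experiments by grid search.

In this work we determine where NPO goes. Consider NPO plus $\lambda\ge0$ times the retain loss, with $m$ of the $n$ training samples to be forgotten. When the forget set is large and resembles the rest of the data, we show that the objective is stable for $\beta/2+\lambda>1$ and unstable for $\beta/2+\lambda<1$. In the stable case it moves the initial parameter $\tref$ to
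\begin{equation}\label{eq:law}
\bar\theta=\tref+\frac{n/m+\lambda-1}{\beta/2+\lambda-1}\,(\tret-\tref),
\end{equation}
up to a small relative error, where $\tret$ is the retrained parameter. So NPO moves toward the retrained model, and the temperature decides how far. At $\beta=2n/m$ we have $\bar\theta=\tret$, even with $\lambda=0$.

\paragraph{Summary of contributions and paper outline.}
\begin{itemize}[leftmargin=*]
\item We prove Eq.~\eqref{eq:law} and the stability threshold in finite samples, allowing nonconvexity, mild misspecification and mild distribution shift (Section~\ref{sec:main}). An asymptotic version holds for every real-analytic architecture, including transformers.
\item In the high-dimensional setting of \citet{zhang}, we show that NPO passes within relative distance about $1/\beta$ of the retrained model. This dependence on $\beta$ is sharp, and GA may make essentially no progress at any time (Section~\ref{sec:mem}).
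\item We prove lower bounds for all algorithms that use only the trained model and the forget set (Section~\ref{sec:lower}). In Gaussian logistic regression with a constant forget fraction, the optimal relative error is $\sqrt{d/n}$ for $d\ll n$ and, up to a logarithm, $\sqrt{n/d}$ for $d\gg n$. NPO attains both.
\end{itemize}

\subsection{Related work}

NPO has many variants, such as SimNPO \citep{fan}. \citet{mavro} give examples in which descent--ascent moves away from the retrained model. \citet{zhao} analyze gradient-based unlearning locally and evaluate NPO with its sample weights frozen. In our analysis, the variation of those weights is what produces convergence. \citet{chen} design a different negative-only loss for reasoning tasks, whose optimum is the desired policy given unlimited data and capacity. We know of no earlier proof that NPO on the forget set alone recovers the retrained model.

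Newton updates approximate retraining with guarantees, but use the Hessian of the training data \citep{guo,sekhari}. \citet{golatkar} and \citet{mckinney} replace it by Fisher or Gauss--Newton matrices, and \citet{basaran} estimate it from surrogate data. Two works are closest to ours. \citet{ahmed} estimate the retain Hessian from the forget set by a semidefinite program, assuming that perturbations change the forget and retain losses by similar amounts. \citet{xie} use $\tilde n$ retained samples. For least squares they reduce the bias caused by the forget set by a factor $\sqrt{d/\tilde n}$, and prove this optimal for estimating the population parameter when $d\lesssim\sqrt n$. We obtain the analogous factor with no retained sample, for nonconvex models, and for an objective already in use. Our lower bounds concern the realized retrained model and hold without distribution shift.

\citet{radic} prove worst-case impossibility results for forget-only unlearning. They use datasets that give the same trained model but different retrained models. We construct such families around typical Gaussian datasets and obtain sharp rates. Our target in the interpolating regime is the minimum-norm model, as in \citet{block}, whose algorithm uses retain gradients.

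Three further ideas come from earlier work. A squared log-likelihood ratio acts locally as the Fisher metric, as in natural policy gradient methods \citep{kakade,gao}. Our uniform control of a nonconvex empirical loss follows the approach of \citet{mei}. Finally, \citet{georgiev} observed that GA forgets different samples at different speeds, which is the mechanism behind Theorem~\ref{thm:mem}(b).

\section{Preliminaries on Machine Unlearning}

\paragraph{Data and models.} The training set consists of a forget set of size $m$ and a retain set of size $k=n-m$. We write $\Eh_f$ and $\Eh_r$ for averages over them. For a model $\pi_\theta(y\mid x)$ with $\theta\in\R^d$, put $\ell_\theta=\log\pi_\theta(y\mid x)$ and $s_\theta=\nabla\ell_\theta$. Training on all the data gives $\tref$, and training on the retain set gives $\tret$. An algorithm is \emph{forget-only} if it is a possibly randomized function of $\tref$, the forget set and $n$.

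\paragraph{Loss functions.} With $R_\theta=\ell_\theta-\ell_{\tref}$, define
\[
\cL_{\GA}=\Eh_f\,\ell_\theta,\qquad
\cL_{\NPO,\beta}=\frac2\beta\,\Eh_f\log\big(1+e^{\beta R_\theta}\big),\qquad
\cL_{\RT}=-\Eh_r\,\ell_\theta .
\]
We interpret $\cL_{\NPO,0}$ as $\cL_{\GA}$. All unlearning dynamics start at $\tref$.

\paragraph{Relative error.} We measure an output $\theta$ by
\[
\Err(\theta)=\frac{\|\theta-\tret\|}{\|\tref-\tret\|}.
\]
Doing nothing has error one, and retraining has error zero. We use the Hessian norm in Section~\ref{sec:main} and the Euclidean norm elsewhere. Divergence speed says little about this quantity, since rescaling time changes the speed of a gradient flow without changing the models it visits.

\paragraph{Notation.} The sigmoid is $\sigma$. Matrices and tensors carry operator norms. The sub-Gaussian and sub-exponential norms are $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$. Positive constants $c,C$ may change from line to line.

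\section{NPO Recovers the Retrained Model}\label{sec:main}

\paragraph{Connection with Newton's method.} We begin with an informal calculation. The NPO gradient is exactly
\begin{equation}\label{eq:grad}
\nabla\cL_{\NPO,\beta}(\theta)=\Eh_f\,s_\theta+\Eh_f\big[\tanh(\beta R_\theta/2)\,s_\theta\big].
\end{equation}
Let $\delta=\theta-\tref$ and $g=\Eh_f s_{\tref}$, and let $H$ be the Hessian of the prediction loss. The first term is the GA gradient, roughly $g-H\delta$. The second is roughly $\frac\beta2\Eh_f[ss^\top]\delta$, and the information identity gives $\Eh_f[ss^\top]\approx H$. Hence NPO has curvature $(\beta/2-1)H$ and is stationary near $\delta=-H^{-1}g/(\beta/2-1)$. The Newton step toward the retrained model is $-H^{-1}g/(n/m-1)$. The two agree at $\beta=2n/m$.

\paragraph{Setting.} The forget and retain sets are i.i.d.\ samples from laws $P_f$ and $P_r$. Let $P=\frac mnP_f+\frac knP_r$. Let $\theta^\circ$ satisfy $\E_Ps_{\theta^\circ}=0$ and $H:=-\E_P\nabla^2\ell_{\theta^\circ}\succ0$. Write $\|v\|_H^2=v^\top Hv$. The extreme eigenvalues of $H$ are $\mu_{\min}$ and $\mu_{\max}$, and $\kappa=\mu_{\max}/\mu_{\min}$.

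\begin{assumption}[Regularity]\label{ass}
For some $K\ge1$, the function $\ell_\theta$ is $C^3$ on the ball $\|\theta-\theta^\circ\|_H\le1/K$. Under both $P_f$ and $P_r$, for all $\theta$ in this ball and all $H$-unit vectors $u,v,w$,
\[
\|\nabla\ell_\theta[u]\|_{\psi_2}\le K,\qquad
\|\nabla^2\ell_\theta[u,v]\|_{\psi_1}\le K,\qquad
\E|\nabla^3\ell_\theta[u,v,w]|\le K .
\]
The supremum $G$ of the absolute values of these three derivatives over $\theta,u,v,w$ satisfies $\E G^2\le Kd^K$.
\end{assumption}

Convexity is not required. Logistic regression with centered Gaussian features satisfies the assumption, with $K$ depending only on a bound on the variance of $\langle x,\theta^\circ\rangle$. We measure misspecification and distribution shift together by
\[
\Delta=\|H^{-1/2}\E_{P_f}s_{\theta^\circ}\|
+\|H^{-1/2}\E_{P_f}[s_{\theta^\circ}s_{\theta^\circ}^\top]H^{-1/2}-I\|
+\|H^{-1/2}\E_{P_f}[\nabla^2\ell_{\theta^\circ}]H^{-1/2}+I\|.
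\]
If the forget set is a uniformly random subset of i.i.d.\ data with $y\sim\pi_{\theta^\circ}(\cdot\mid x)$, the information identity gives $\Delta=0$.

\subsection{Theoretical analysis of the limit}

\begin{theorem}[The limit of NPO]\label{thm:main}
Suppose Assumption~\ref{ass} holds and $k\ge n/K$. Fix $p\in[1/m,1/2]$ and put
\[
D=d+\log(1/p),\qquad \eps=\Delta+\sqrt{D/m}+D(\log m)^2/m .
\]
There are $K$-dependent constants $c,C,\rho_0>0$ such that, if $\eps\le c$, the following holds with probability at least $1-p$.

The full and retain prediction losses each have exactly one stationary point in the ball $\|\theta-\theta^\circ\|_H\le\rho_0$. These points $\tref,\tret$ are local minimizers, and $\|\tref-\tret\|_H\le C\eps m/n$. For all $\beta\ge0$ and $\lambda\in[0,K]$, let
\[
\cL=\cL_{\NPO,\beta}+\lambda\cL_{\RT},\qquad a=\beta/2+\lambda-1,
\]
and, when $a\ne0$, define $\bar\theta$ by Eq.~\eqref{eq:law}.
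\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \textbf{(Stability)} Let $a\ge1/K$. The connected component $\mathcal B$ of $\{\cL\le\cL(\tref)\}$ containing $\tref$ is compact. Every stationary point $\hat\theta\in\mathcal B$, and hence every limit point of gradient flow, satisfies
\[
\|\hat\theta-\bar\theta\|_H\le C\eps\,\|\tref-\bar\theta\|_H .
\]
If also $\eps\log(e\kappa)\le c$, gradient descent with stepsize $\eta\le1/(a\mu_{\max})$ satisfies
\[
\|\theta_t-\bar\theta\|_H\le\big[(1-\eta a\mu_{\min})^t+C\eps\log(e\kappa)\big]\,\|\tref-\bar\theta\|_H\qquad\text{for all }t\ge0.
\]
\item \textbf{(Escape)} Let $a\le-1/K$ and $\tref\ne\tret$. Gradient flow reaches $\|\theta_t-\tref\|_H=\rho_0/2$ in finite time. Until then,
\[
\|\theta_t-\bar\theta\|_2\ge e^{|a|\mu_{\min}t/2}\,\|\tref-\bar\theta\|_2 .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{pf:main}. At $\beta=2n/m$ and $\lambda=0$ we have $a=k/m\ge1/K$ and $\bar\theta=\tret$. This gives our main consequence.

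\begin{corollary}[Retraining from the forget set alone]\label{cor:retrain}
On the event of Theorem~\ref{thm:main}, every limit point $\hat\theta$ of gradient flow on $\cL_{\NPO,2n/m}$ has $\Err(\hat\theta)\le C\eps$. If $\Delta=0$ and $m\ge D(\log m)^4$, then
\[
\Err(\hat\theta)\le C\sqrt{D/m}
\qquad\text{and}\qquad
\|\hat\theta-\tret\|_H\le CD/n .
\]
\end{corollary}

The last bound does not grow with the number of deletions. It is also much smaller than the statistical error $\sqrt{D/n}$. With the largest allowed stepsize, gradient descent reaches this accuracy, up to a factor $\log(e\kappa)$, in $O(\kappa\log m)$ passes over the forget set, and keeps it forever.

\paragraph{Certification.} Suppose $\mu_{\min},\mu_{\max}\asymp1$, and add $\cN(0,s^2I)$ noise to both $\hat\theta$ and $\tret$. Their R\'enyi divergence of order $\alpha$ is then $\alpha\|\hat\theta-\tret\|^2/(2s^2)$. Under the last bound of Corollary~\ref{cor:retrain}, a large multiple of $D/n$ suffices for $s$. When $n\gg D^2$, this noise is negligible compared with the statistical error.

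\paragraph{The role of the retain loss.} GA plus a unit-weight retain loss has $a=0$, exactly on the stability boundary. NPO with the same retain loss has $a=\beta/2>0$. Moreover, in the stable case $\Err(\bar\theta)=|n/m-\beta/2|/(\beta/2+\lambda-1)$, so the retain loss reduces the error caused by a wrong temperature. This is consistent with the finding of \citet{zhang} that moderate retain weights improve forget quality. In their synthetic task with identically distributed covariates, $2n/m=12$ and grid search selected $\beta=10$. Their experiments lie outside our hypotheses, so these agreements are only suggestive.

\subsection{General architectures}

Neural networks have redundant parameters, so their Hessians are singular. At generic parameters this is not an obstacle. Below, $\mathrm{KL}$ is averaged over the prompt distribution.

\begin{corollary}[Analytic language models]\label{cor:analytic}
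Let prompts and responses range over finite sets, and let $\pi_\theta(y\mid x)>0$ be real-analytic in $\theta\in\R^q$. Fix a prompt distribution and $\gamma<1$. For Lebesgue-almost every $\theta^\circ$, the following holds. Draw i.i.d.\ data from $\pi_{\theta^\circ}$ and delete a uniformly random subset, with $m\to\infty$ and $m/n\le\gamma$. Let $\tref,\tret$ be stationary points of the full and retain losses that tend to $\theta^\circ$ in probability. Then, with probability tending to one, gradient flow on $\cL_{\NPO,2n/m}$ converges to a point $\hat\theta$, and
\[
\mathrm{KL}(\pi_{\tret}\,\|\,\pi_{\hat\theta})\le O_{\P}(1/m)\cdot\mathrm{KL}(\pi_{\tret}\,\|\,\pi_{\tref}).
\]
\end{corollary}

This covers transformers on bounded-length sequences with softmax attention, GELU or SiLU activations, and normalization with a positive stabilizing constant. The implicit constant depends on the architecture and the data distribution. The proof is in Appendix~\ref{pf:analytic}.

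\section{Unlearning Memorized Data}\label{sec:mem}

We now turn to the setting in which \citet{zhang} proved divergence: $\pi_\theta(1\mid x)=\sigma(\langle x,\theta\rangle)$, with nearly orthogonal features. Let $Z\in\R^{n\times d}$ have rows $z_i=(2y_i-1)x_i$, and let $\Gamma=ZZ^\top$. Subscripts $f$ and $r$ denote forget and retain blocks. The two trained models are the minimum-norm solutions with all margins equal to $M\ge1$:
\begin{equation}\label{eq:interp}
\tref=MZ^\top\Gamma^{-1}\one,\qquad \tret=MZ_r^\top\Gamma_{rr}^{-1}\one .
\end{equation}
For isotropic Gaussian features with $d\gtrsim n\log n$, these are with high probability the max-margin directions selected by gradient descent \citep{soudry,hsu}.

\begin{theorem}[The path of NPO on memorized data]\label{thm:mem}
Let $\dot\theta_t=-m\nabla\cL_{\NPO,\beta}(\theta_t)$. There are universal constants $c,C>0$ for which the following holds.
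\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \textbf{(Large $\beta$ suffices)} Suppose $\|\Gamma-I\|\le\zeta$ and $\zeta':=\zeta\big(\log(2m)+\sqrt{n/m}\big)\le c$. Let $\beta\ge1$ and $B=(2\sigma(M))^\beta$. Then
\[
\Err(\theta_t)\le C\Big(\frac1\beta+\frac{\log\beta}{\beta M}+\zeta'\Big)\qquad\text{for all }t\in[Be^{3M},Be^{6M}].
\]
\item \textbf{(Large $\beta$ is necessary)} Suppose $m\ge2$ and $\Gamma$ is diagonal with distinct entries in $[2/3,4/3]$. For every fixed $\beta\ge0$,
\[
\liminf_{M\to\infty}\ \inf_{t\ge0}\Err(\theta_t)\ge\frac{\sqrt{1-2/m}}{\max\{1,\beta\}} .
\]
\end{enumerate}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{pf:mem}. Part (b) applies with $\Gamma$ arbitrarily close to $I$. On such data, GA and NPO with $\beta\le1$ remove almost none of the distance to retraining, whenever they are stopped. The stopping window in part (a) can be computed from $\tref$ and the forget set. Its times are large because the gradients are exponentially small; the path itself has length $O(mM)$.

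\section{Optimality Among Forget-Only Algorithms}\label{sec:lower}

The remaining errors in Corollary~\ref{cor:retrain} and Theorem~\ref{thm:mem} reflect information that the trained model and the forget set do not contain.

\begin{theorem}[Lower bounds]\label{thm:lower}
Consider the logistic model with labels that are fair coins, independent of the features. There are universal constants $c,C>0$ such that the output $\hat\theta$ of every forget-only algorithm satisfies the following.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $3\le d\le cn/(\log n)^2$ and $1\le m\le0.9n$, and let $\tref,\tret$ be the maximum likelihood estimators. There is a covariance $\frac12I\preceq\Sigma\preceq2I$ such that, for $x\sim\cN(0,\Sigma)$,
\[
\P\Big(\Err(\hat\theta)\ge c\min\{1,\sqrt{d/m}\}\Big)\ge1/3 .
\]
\item Let $n\ge20$, $d\ge Cn$ and $0.1n\le m\le0.9n$, and let $\tref,\tret$ be given by Eq.~\eqref{eq:interp}. For $x\sim\cN(0,I/d)$,
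\[
\P\Big(\Err(\hat\theta)\ge c\sqrt{n/d}\Big)\ge1/3 .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{pf:lower}. The instances in part (a) have $\Delta=0$, a universal $K$, and $H=\Sigma/4$. Hence NPO at $\beta=2n/m$ is minimax optimal, up to a constant, once $m\gtrsim d(\log m)^4$. For $m\lesssim d$, no forget-only algorithm has vanishing error on this class. In part (b), $\zeta=O(\sqrt{n/d})$ with high probability. For $d\gtrsim n(\log n)^2$ and large $\beta$, Theorem~\ref{thm:mem}(a) therefore matches the lower bound up to a factor $\log n$.

\section{Conclusion}

For large random forget sets, NPO at $\beta=2n/m$ settles at the retrained model with the best accuracy available to a forget-only method. Divergence is therefore not necessary for unlearning from negative examples. On memorized, nearly orthogonal data, NPO with large $\beta$ passes close to the retrained model before it diverges.

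These results have limits. Theorem~\ref{thm:main} needs $m\gg d$ and small $\Delta$, so it does not cover deleting a topic unlike the retained data. The transformer result is asymptotic, and we have run no experiments. A natural next step is to extend Theorem~\ref{thm:mem} to memorized multi-token answers in networks that learn features.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

We work in the coordinates $H^{1/2}(\theta-\theta^\circ)$. Then $\theta^\circ=0$, the $H$-norm is Euclidean, and a gradient step reads $\theta\leftarrow\theta-\eta H\nabla\cL(\theta)$. Let $B_\rho$ be the closed ball of radius $\rho$ about $0$. We write $O(r)$ for a quantity of norm at most $Cr$, where $C$ depends only on $K$. The following lemma is proved in Appendix~\ref{pf:unif}.

\begin{lemma}[Uniform linearization]\label{lem:unif}
Let $\Eh$ be the average over $N\ge\max\{d,3\}$ i.i.d.\ samples from a law satisfying the bounds of Assumption~\ref{ass}. Fix $p\in[N^{-2},1/2]$ and $\rho\in(0,1/K]$. Put $D=d+\log(1/p)$ and $\eps_N=\sqrt{D/N}+D(\log N)^2/N$. With probability at least $1-p$, for all $\theta,\theta'\in B_\rho$ and all $\beta\ge0$ with $\beta\|\theta-\theta'\|\le2\rho$,
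\begin{align}
\Eh s_0&=\E s_0+O(\sqrt{D/N}),\label{eq:u1}\\
\Eh\nabla^2\ell_\theta&=\E\nabla^2\ell_0+O(\eps_N+\rho),\label{eq:u2}\\
\Eh\big[\tanh\big(\tfrac\beta2(\ell_\theta-\ell_{\theta'})\big)s_\theta\big]
&=\tfrac\beta2\E[s_0s_0^\top](\theta-\theta')+O\big((\eps_N+\rho)\beta\|\theta-\theta'\|\big).\label{eq:u3}
\end{align}
\end{lemma}

Apply the lemma with failure probability $p/4$ to both samples and to two radii, $\rho_0$ and $\rho_1=C_1\eps$. We choose the constants $\rho_0$ and $C_1$ below, and choose $c$ last. For small $c$ the hypotheses of the lemma hold, $\rho_1\le\rho_0/2$, and $\eps_k\le C\eps_m$, because $k\ge m/K$.

\paragraph{Step 1: the two trained models.}
By the definition of $P$, we have $\E_{P_r}s_0=-\frac mk\E_{P_f}s_0$ and $\E_{P_r}\nabla^2\ell_0+I=-\frac mk(\E_{P_f}\nabla^2\ell_0+I)$. Both are $O(\Delta)$. So for both samples and both radii,
\begin{equation}\label{eq:hess}
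\Eh s_0=O(\eps),\qquad \Eh\nabla^2\ell_\theta=-I+O(\eps+\rho)\quad\text{on }B_\rho .
\end{equation}
For small $\rho_0$ and $c$, the Hessians of the full and retain losses lie between $I/2$ and $2I$ on $B_{\rho_0}$. Each loss therefore has a unique stationary point there. It is a minimizer on the ball and has norm $O(\eps)$.

Put $\delta^*=\tret-\tref$ and $g=\Eh_fs_{\tref}$. By Eq.~\eqref{eq:hess}, $g=O(\eps)$. Stationarity of $\tref$ gives $\nabla\cL_{\RT}(\tref)=\frac mkg$, while $\nabla\cL_{\RT}(\tret)=0$. Strong convexity gives $\|\delta^*\|\le2\frac mk\|g\|\le C\eps m/n$.

Now suppose $|a|\ge1/K$. Put $b=k/m+\lambda$ and $\bar\delta=\bar\theta-\tref=(b/a)\delta^*$. We have
\begin{equation}\label{eq:ratio}
1+\beta+\lambda\le2a+3\le(2+3K)|a| .
\end{equation}
Hence $(1+\beta)\|\bar\delta\|\le Cb\|\delta^*\|\le C\eps$. These bounds used only the radius $\rho_0$. We can thus fix $C_1$ so that
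\begin{equation}\label{eq:rho1}
\|\tref\|+\|\tret\|+4(1+\beta)\|\bar\delta\|\le\rho_1 .
\end{equation}

\paragraph{Step 2: the gradient of $\cL$.}
Let $\rho\in\{\rho_0,\rho_1\}$, and let $\theta=\tref+\delta\in B_\rho$ with $\beta\|\delta\|\le2\rho$. Integrating Eq.~\eqref{eq:hess} along segments gives the first three lines below. The fourth follows from Eq.~\eqref{eq:u3} and the definition of $\Delta$.
\begin{align*}
g&=-\tfrac km\delta^*+O\big((\eps+\rho)\tfrac km\|\delta^*\|\big),\\
\Eh_fs_\theta&=g-\delta+O\big((\eps+\rho)\|\delta\|\big),\\
\nabla\cL_{\RT}(\theta)&=\delta-\delta^*+O\big((\eps+\rho)\|\delta-\delta^*\|\big),\\
\Eh_f[\tanh(\beta R_\theta/2)s_\theta]&=\tfrac\beta2\delta+O\big((\eps+\rho)\beta\|\delta\|\big).
\end{align*}
By Eq.~\eqref{eq:grad}, the main terms of $\nabla\cL$ sum to $a\delta-b\delta^*=a(\delta-\bar\delta)$. Using Eq.~\eqref{eq:ratio} for the error terms, we obtain
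\begin{equation}\label{eq:key}
\big\|a^{-1}\nabla\cL(\theta)-(\delta-\bar\delta)\big\|\le\xi\,(\|\delta\|+\|\bar\delta\|),\qquad \xi=C(\eps+\rho).
\end{equation}
This constant $C$ does not depend on $\rho$, so we may take $\rho_0$ and $c$ small enough that $\xi\le1/20$. Integrating from $\tref$ to $\theta$ gives
\begin{equation}\label{eq:value}
\Big|\frac{\cL(\theta)-\cL(\tref)}{a}-\frac{\|\delta-\bar\delta\|^2-\|\bar\delta\|^2}{2}\Big|\le\xi\,(\|\delta\|+\|\bar\delta\|)\,\|\delta\| .
\end{equation}

\paragraph{Step 3: stability.}
Let $a\ge1/K$ and $\rho=\rho_1$, so that $\xi=O(\eps)$. If $\bar\delta=0$, Eq.~\eqref{eq:value} shows that $\tref$ is a strict local minimizer, and all claims follow. Otherwise, by Eq.~\eqref{eq:rho1}, both estimates apply on $\|\delta\|\le4\|\bar\delta\|$. On the boundary of this ball,
\[
\cL(\theta)-\cL(\tref)\ge a(4-20\xi)\|\bar\delta\|^2>0 .
\]
So $\mathcal B$ is a compact subset of its interior. At a stationary point in $\mathcal B$, Eq.~\eqref{eq:key} gives $\|\delta-\bar\delta\|\le5\xi\|\bar\delta\|$. Gradient flow remains in $\mathcal B$, and its limit points are stationary.

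For gradient descent, put $e_t=\theta_t-\bar\theta$ and $Q=\eta aH$. While $\|e_t\|\le2\|\bar\delta\|$, Eq.~\eqref{eq:key} gives
\[
e_{t+1}=(I-Q)e_t+Qr_t,\qquad \|r_t\|\le4\xi\|\bar\delta\| .
\]
Let $q_0\le q_1\le1$ be the extreme eigenvalues of $Q$. The norm $\|Q(I-Q)^j\|$ is at most $q_1$ for $j\le1/q_1$, at most $1/j$ for $1/q_1<j\le1/q_0$, and at most $q_0e^{-jq_0}$ for $j>1/q_0$. These norms therefore sum to at most $4+\log\kappa$. Unrolling the recursion yields
\[
\|e_t\|\le\big[(1-q_0)^t+4\xi(4+\log\kappa)\big]\|\bar\delta\| .
\]
When $\eps\log(e\kappa)\le c$, the bracket is at most $2$. The bound then holds for all $t$ by induction.

\paragraph{Step 4: escape.}
Let $a\le-1/K$ and $\rho=\rho_0$. Since $\beta<2$, both estimates apply on $\|\delta\|\le\rho_0/2$. Put $e=\delta-\bar\delta$. Along the flow, $(\cL(\theta)-\cL(\tref))/a\ge0$. If $\|e\|<\|\bar\delta\|/2$, Eq.~\eqref{eq:value} would bound this quantity above by $(-\frac38+\frac{15}4\xi)\|\bar\delta\|^2<0$. Hence $\|e\|\ge\|\bar\delta\|/2$, and the error in Eq.~\eqref{eq:key} is at most $5\xi\|e\|\le\|e\|/4$.

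Let $V=e^\top H^{-1}e$, which is $\|\theta-\bar\theta\|_2^2$ in the original coordinates. Then
\[
\dot V=-2e^\top\nabla\cL\ge|a|\,\|e\|^2\ge|a|\mu_{\min}V .
\]
Since $V(0)>0$, this proves the growth bound and forces exit in finite time. \qed

\subsection{Proof of Lemma~\ref{lem:unif}}\label{pf:unif}

Apply the sub-Gaussian tail bound and Bernstein's inequality on $1/4$-nets of the unit sphere \citep{vershynin}. With probability at least $1-p/3$, Eq.~\eqref{eq:u1} holds and
\begin{equation}\label{eq:fixed}
\|(\Eh-\E)\nabla^2\ell_0\|+\|(\Eh-\E)s_0s_0^\top\|\le C\eps_N .
\end{equation}

For $\theta,\theta'\in B_\rho$ and unit vectors $u,v$, put $q=\int_0^1\langle s_{\theta'+t(\theta-\theta')},v\rangle\,dt$ and
\[
X=\big|(\nabla^2\ell_\theta-\nabla^2\ell_0)[u,v]\big|
+\big|q\langle s_\theta,u\rangle-\langle s_0,v\rangle\langle s_0,u\rangle\big|
+\min\{|q|,\rho q^2\}\,|\langle s_\theta,u\rangle| .
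\]
Assumption~\ref{ass} gives $\|X\|_{\psi_1}\le C$. It also gives $\E X\le C\rho$. For the first term, use the third-derivative bound. For the second, the second-derivative bound shows that $q-\langle s_0,v\rangle$ and $\langle s_\theta-s_0,u\rangle$ have $L^2$ norm $O(\rho)$. The mean of the third term is at most $\rho\,\E[q^2|\langle s_\theta,u\rangle|]=O(\rho)$.

Let $T=C\log N$ with $C$ large. On $\{X\le T\}$ we have $e^{X/T}\le1+2X/T$. By Cauchy--Schwarz, $\E[e^{X/T};X>T]\le1/N$. Thus $\E e^{X/T}\le\exp(2\E X/T+1/N)$, and Chernoff's bound gives
\[
\P\big(\Eh X>2\E X+T(t+1)/N\big)\le e^{-t}\qquad(t\ge0).
\]
As a function of $(\theta,\theta',u,v)$, the variable $X$ is $C(1+G^2)$-Lipschitz. By Markov's inequality, $\Eh G^2\le3KN^{K+2}$ with probability at least $1-p/3$. Take a net of mesh $N^{-K-3}$, which has at most $e^{Cd\log N}$ points, and set $t=CD\log N$. With probability at least $1-2p/3$,
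\begin{equation}\label{eq:supX}
\sup_{\theta,\theta',u,v}\Eh X\le C\big(\rho+D(\log N)^2/N\big).
\end{equation}

Eq.~\eqref{eq:u2} follows from Eqs.~\eqref{eq:fixed} and~\eqref{eq:supX}. For Eq.~\eqref{eq:u3}, assume $\theta\ne\theta'$ and take $v=(\theta-\theta')/\|\theta-\theta'\|$ and $h=\beta\|\theta-\theta'\|/2\le\rho$. Then $\frac\beta2(\ell_\theta-\ell_{\theta'})=hq$. Since $|\tanh x-x|\le\min\{|x|,x^2\}$,
\[
\big|\tanh(hq)\langle s_\theta,u\rangle-h\langle s_0,v\rangle\langle s_0,u\rangle\big|\le hX .
\]
Average this inequality, maximize over $u$, and apply Eqs.~\eqref{eq:fixed} and~\eqref{eq:supX}. \qed

\subsection{Proof of Corollary~\ref{cor:analytic}}\label{pf:analytic}

Discard prompts of probability zero. The analytic map $\theta\mapsto(\pi_\theta(y\mid x))_{x,y}$ has its maximal rank $d$ outside a closed null set. Take $\theta^\circ$ outside this set. The case $d=0$ is trivial. By the constant rank theorem, on a neighborhood $U$ of $\theta^\circ$ we can write $\pi_\theta=\tilde\pi_{\Phi(\theta)}$, where $\tilde\pi$ is a smooth immersion and $\Phi:U\to\R^d$ is smooth with $D\Phi\,D\Phi^\top\succeq cI$.

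The Fisher matrix of $\tilde\pi$ is positive definite. Since the sample space is finite, $\tilde\pi$ satisfies Assumption~\ref{ass} for some $K\ge1/(1-\gamma)$, and $\Delta=0$. Fix $p$ and apply Theorem~\ref{thm:main} to $\tilde\pi$, so that $\eps=O(m^{-1/2})$. The points $\Phi(\tref)$ and $\Phi(\tret)$ are stationary and tend to $\Phi(\theta^\circ)$. They are therefore the two minimizers in that theorem.

In the coordinates of Appendix~\ref{pf:main},
\[
\nabla^2\cL=\tfrac\beta2\Eh_f\big[\operatorname{sech}^2(\beta R/2)\,ss^\top\big]+\Eh_f\big[(1+\tanh(\beta R/2))\nabla^2\ell\big].
\]
Scores are bounded, so by Eq.~\eqref{eq:rho1}, $\beta R\to0$ uniformly on the ball $\|\delta\|\le4\|\bar\delta\|$. By the law of large numbers and Eq.~\eqref{eq:ratio}, $\nabla^2\cL=a(I+o_\P(1))$ uniformly on this ball. The minimum $\cL_*$ over the ball is attained at a stationary point. Hence $\cL(\tref)-\cL_*\le Ca\|\bar\delta\|^2$, and $\|\nabla\cL\|^2\ge a(\cL-\cL_*)$ on the ball.

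While the flow in $\R^q$ stays in $U$, its image under $\Phi$ stays in $\mathcal B$. There $\|\nabla_\theta\cL\|^2\ge ca(\cL-\cL_*)$, and so
\[
-\frac{d}{dt}\sqrt{\cL-\cL_*}\ge c\sqrt a\,\|\dot\theta_t\| .
\]
The path therefore has length at most $C\|\bar\delta\|=o(1)$. It stays in $U$ and converges to a stationary point $\hat\theta$. Since $\Phi$ is a submersion, $\Phi(\hat\theta)\in\mathcal B$ is also stationary. Theorem~\ref{thm:main}(a) shows that it has relative error $O(m^{-1/2})$.

Near $\Phi(\theta^\circ)$, KL divergence is comparable to squared distance. This gives the claimed bound with probability at least $1-p-o(1)$, and $p$ was arbitrary. \qed

\subsection{Proof of Theorem~\ref{thm:mem}}\label{pf:mem}

Write $\theta_t=\tref-Z_f^\top\alpha(t)$, and let $u(t)=Z_f\theta_t$ be the forget margins. Then $\alpha(0)=0$ and
\begin{equation}\label{eq:ode}
u=M\one-\Gamma_{ff}\alpha,\qquad
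\dot\alpha_i=w(u_i):=W(u_i)\,\sigma(-u_i),\qquad
W(u)=\frac{2\sigma(u)^\beta}{\sigma(u)^\beta+\sigma(M)^\beta}.
\end{equation}
Each $\alpha_i$ is increasing. We control the interaction between samples by a form of the Rademacher--Menshov inequality, proved in Appendix~\ref{pf:max}.

\begin{lemma}[Maximal inequality]\label{lem:max}
Let $\alpha:[0,T]\to\R^m$ be continuous and coordinatewise nondecreasing, with $\alpha(0)=0$. For $E\in\R^{m\times m}$, put $h_i=\sup_{t\le T}|(E\alpha(t))_i|$. Then $\|h\|\le(\lceil\log_2m\rceil+2)\,\|E\|\,\|\alpha(T)\|$.
\end{lemma}

\paragraph{Part (a).}
Fix $T\in[Be^{3M},Be^{6M}]$, and define $h$ as in the lemma with $E=\Gamma_{ff}-I$. Then $|u_i-(M-\alpha_i)|\le h_i$ on $[0,T]$.

We first show that $\alpha_i(T)\ge M-2h_i$. This is trivial if $h_i>M/2$. Otherwise, suppose that $\alpha_i(T)<M-h_i$. Then $0\le u_i\le3M/2$ throughout $[0,T]$. Since $W$ is increasing and $W(0)=2/(1+B)\ge1/B$, we get $\dot\alpha_i\ge e^{-3M/2}/(2B)$. Hence $\alpha_i(T)\ge e^{3M/2}/2>M$, a contradiction.

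For an upper bound, $2\sigma(u)\le e^{u/2}$ gives $w(u)\le(2/B)e^{\beta u/2}$. Put $x=\alpha_i-M-h_i$. Then $u_i\le-x$, so $\frac{d}{dt}e^{\beta x/2}\le\beta/B$. It follows that
\[
x(T)\le\frac2\beta\log(1+\beta e^{6M})\le\frac{14M+2\log\beta}{\beta}=:X .
\]
Together the two bounds give $|\alpha_i(T)-M|\le2h_i+X$. Apply Lemma~\ref{lem:max} and $\|\alpha(T)\|\le M\sqrt m+\|\alpha(T)-M\one\|$. Since $\zeta'\le c$, we obtain
\begin{equation}\label{eq:alpha}
\|\alpha(T)-M\one\|\le C\big(\zeta M\log(2m)+X\big)\sqrt m .
\end{equation}

It remains to locate $\tret$. Let $v=M\Gamma^{-1}\one$, so that $\|v-M\one\|\le2\zeta M\sqrt n$. Let $\Pi_r$ be the projection onto the span of the retain features. Then $\tret=\Pi_r\tref$ and $\|\Pi_rZ_f^\top\|=\|\Gamma_{rr}^{-1/2}\Gamma_{rf}\|\le2\zeta$. Therefore
\[
\tref-\tret=(I-\Pi_r)Z_f^\top v_f=MZ_f^\top\one+O(\zeta M\sqrt n).
\]
This vector has norm at least $M\sqrt m/2$. Also $\theta_T-\tret=Z_f^\top(M\one-\alpha(T))+O(\zeta M\sqrt n)$. Eq.~\eqref{eq:alpha} now gives the claim.

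\paragraph{Part (b).}
The system~\eqref{eq:ode} decouples as $u_i(t)=U(\Gamma_{ii}t)$, where $\dot U=-w(U)$ and $U(0)=M$. Moreover $\theta_t-\tret=\sum_iu_i(t)z_i/\Gamma_{ii}$, with the sum over the forget set. Hence
\[
\Err(\theta_t)^2=\sum_ip_i\,\big(u_i(t)/M\big)^2,\qquad p_i=\frac{\Gamma_{ii}^{-1}}{\sum_j\Gamma_{jj}^{-1}}\le\frac2m .
\]
For $0\le u\le M$ we have $2^{-\beta-1}e^{-u}\le w(u)\le e^{-u}$. For $u\le0$ we have $w(u)\ge2^{-\beta-1}e^{\beta u}$.

Fix $0<r<1/\max\{1,\beta\}$, and let $[T_1,T_2]$ be the time interval on which $|U|\le rM$. Integrating $1/w$ gives
\[
T_1\ge e^M-e^{rM},\qquad T_2-T_1\le2^{\beta+2}Me^{r\max\{1,\beta\}M}=o(e^M).
\]
Thus $T_2/T_1\to1$. Since the $\Gamma_{ii}$ are distinct, the intervals $[T_1/\Gamma_{ii},T_2/\Gamma_{ii}]$ are disjoint for large $M$. At every time, all but at most one of the margins therefore satisfy $|u_i|>rM$. This gives $\Err(\theta_t)^2\ge r^2(1-2/m)$ for all $t$. Let $r$ increase to $1/\max\{1,\beta\}$. \qed

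\subsection{Proof of Lemma~\ref{lem:max}}\label{pf:max}

Let $J=\lceil\log_2m\rceil$. Cut $[0,T]$ into $2^J$ intervals over which the increments of $\alpha$ have equal $\ell_1$ norm. Group them into dyadic blocks at $J+1$ levels, and let $v_I$ be the increment over a block $I$. The increments have nonnegative entries, so $\sum_I\|v_I\|^2\le\|\alpha(T)\|^2$ at each level. At each level we thus have
\[
\sum_i\max_I(Ev_I)_i^2\le\sum_I\|Ev_I\|^2\le\|E\|^2\|\alpha(T)\|^2 .
\]
Every $\alpha(t)$ is a sum of at most one block increment per level and a remainder $r$ with $\|r\|\le\|r\|_1\le\|\alpha(T)\|_1/m\le\|\alpha(T)\|/\sqrt m$. Each level contributes at most $\|E\|\|\alpha(T)\|$ to $\|h\|$. So do the remainders, since $|(Er)_i|\le\|E\|\|r\|$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}

The signed features $z_i$ have the same law as the $x_i$ and are independent of the labels. We may treat the labels as part of the algorithm's randomness. Given that randomness, $\hat\theta$ is a function of $(\tref,Z_f)$.

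We use two standard facts. First, if $S$ is the sum of $N$ independent standard Gaussian outer products in $\R^j$, then $\|S-NI\|\le C(\sqrt{Nj}+j)$ with probability at least $0.99$ \citep{vershynin}. Second, a Gaussian vector in $\R^j$ with covariance at least $s^2I$ and arbitrary mean has norm at least $cs\sqrt j$ with probability at least $0.99$. The second fact follows by bounding the density on a ball.

\paragraph{Part (a), Step 1: a prior.}
Let $\nu=m+C_0d$ for a large integer $C_0$, and put $\tau=\sqrt{d/\nu}$. Draw $\Sigma^{-1}$ from the Wishart law with $\nu$ degrees of freedom and scale $I/\nu$. Write $S=Z^\top Z=S_f+S_r$. Integrating out $\Sigma$ shows that $Z$ has density
\[
\varphi(Z)\propto\det(\nu I+S)^{-(n+\nu)/2}.
\]

\paragraph{Step 2: transformations that preserve the input.}
Define
\[
F(Z,\theta)=\sum_{i=1}^n\sigma(-z_i^\top\theta)z_i,\qquad
J(Z,\theta)=-\partial_\theta F=\sum_{i=1}^n\sigma'(z_i^\top\theta)z_iz_i^\top,
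\]
and split them as $F=F_f+F_r$ and $J=J_f+J_r$. Thus $F$ vanishes at $\tref$, and $F_r$ vanishes at $\tret$. Put $g=F_f(Z,\tref)$.

Let $\Omega$ be the open set of $Z$ with two properties. First, $0$ is interior to the convex hull of the retain features, so that both estimators exist and are unique. Second, $\tref$ and $g$ are linearly independent. On $\Omega$, let $w$ be the unit vector along the component of $g$ orthogonal to $\tref$. Let $\Pi$ be the projection onto $\{\tref,g\}^\perp$, and put $\omega=w^\top\tret$.

For $b\in\R^d$, put $h=\Pi b$ and $A=I+wh^\top$. Let $T_b$ fix the forget features and send each retain feature $z_j$ to $Az_j$. We have
\[
\det A=1,\qquad A^\top\tref=\tref,\qquad Ag=g .
\]
Hence $F(T_bZ,\tref)=AF(Z,\tref)=0$. So $T_b$ preserves $\tref$ and $g$, and therefore the output of the algorithm. It is a diffeomorphism of $\Omega$ with inverse $T_{-b}$. It changes the retrained model to
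\begin{equation}\label{eq:shift}
A^{-\top}\tret=\tret-\omega\,\Pi b,
\end{equation}
and it preserves $\omega$. The next lemma is proved in Appendix~\ref{pf:good}.

\begin{lemma}[Typical datasets]\label{lem:good}
For suitable universal constants, with $C\tau\le1/2$, the following has probability at least $0.9$. We have $\frac12I\preceq\Sigma\preceq2I$, and $Z$ lies in the set $\mathcal G\subset\Omega$ defined by
\begin{gather*}
\|S_f-mI\|\le C\tau\nu,\qquad \|S-nI\|\le C\tau(n+\nu),\\
J_r(Z,\tref)\succeq\tfrac k8I,\qquad J(Z,\tref)\preceq\tfrac n2I,\qquad
|\omega|\ge c\|\tret-\tref\|>0 .
\end{gather*}
\end{lemma}

\paragraph{Step 3: the change of measure.}
We claim that for every measurable $\mathcal S\subset\mathcal G$ and every $\|b\|\le\tau$,
\begin{equation}\label{eq:cost}
\P(T_b\mathcal S)\ge e^{-Cd}\,\P(\mathcal S).
\end{equation}

First consider the density. Let $V=\nu I+S_f$ and $Q=\nu I+S$. Since $\det A=1$ and $\log\det$ is concave,
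\begin{align*}
\log\frac{\det(V+AS_rA^\top)}{\det Q}
&=\log\frac{\det(A^{-1}VA^{-\top}+S_r)}{\det Q}
\le\operatorname{tr}\big[Q^{-1}(A^{-1}VA^{-\top}-V)\big]\\
&=-2h^\top VQ^{-1}w+(h^\top Vh)(w^\top Q^{-1}w).
\end{align*}
On $\mathcal G$, both $V/(\nu+m)$ and $Q/(\nu+n)$ equal $I+O(\tau)$. Since $h\perp w$ and $\|h\|\le\tau$, the last expression is at most $C\tau^2\nu/(n+\nu)=Cd/(n+\nu)$. Therefore $\varphi(T_bZ)\ge e^{-Cd}\varphi(Z)$.

Next consider the Jacobian. For $\theta$ near $\tref$, build $A$ in the same way from $\theta$ and $F_f(Z,\theta)$, and define $\Psi(Z_f,Z_r,\theta)=(Z_f,Z_rA^\top,\theta)$. This map preserves volume, because $A$ depends only on $(Z_f,\theta)$ and has determinant one. It also satisfies $F\circ\Psi=AF$.

Pass to the local coordinates $(Z,F)$, in which $dZ\,d\theta=dZ\,dF/\det J$. At $F=0$, the derivative of $\Psi$ is block triangular, with diagonal blocks $DT_b$ and $A$. Volume preservation gives
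\[
|\det DT_b(Z)|=\frac{\det J(T_bZ,\tref)}{\det J(Z,\tref)}
=\frac{\det(J_f+AJ_rA^\top)}{\det J}
\ge\frac{\det J_r}{\det J}\ge40^{-d}
\]
on $\mathcal G$. The change of variables formula now proves Eq.~\eqref{eq:cost}.

\paragraph{Step 4: a volume bound.}
Fix the algorithm's randomness. For a small constant $r>0$, let
\[
\mathcal S=\{Z\in\mathcal G:\ \|\hat\theta-\tret\|\le r\tau|\omega|\}.
\]
Draw $b$ uniformly from the ball of radius $\tau$. Fix $Z'\in\Omega$. By Eq.~\eqref{eq:shift}, the event $T_{-b}Z'\in\mathcal S$ confines $\Pi b$ to a fixed $(d-2)$-dimensional ball of radius $r\tau$. The volumes of unit balls satisfy $v_d=(2\pi/d)v_{d-2}$, so this event has probability at most $\pi v_{d-2}r^{d-2}/v_d=\frac d2r^{d-2}$. By Eq.~\eqref{eq:cost} and Fubini's theorem,
\[
\P(\mathcal S)\le e^{Cd}\,\E_b\P(T_b\mathcal S)\le e^{Cd}\,\tfrac d2\,r^{d-2}.
\]
Since $d\ge3$, a universal choice of $r$ makes this at most $0.1$.

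On $\mathcal G\setminus\mathcal S$ we have $\Err(\hat\theta)\ge cr\tau\ge c'\min\{1,\sqrt{d/m}\}$. Now average over the algorithm's randomness. With probability at least $0.8$, this bound holds and $\frac12I\preceq\Sigma\preceq2I$. Some $\Sigma$ in that range therefore satisfies the claim.

\paragraph{Part (b).}
Let $\mathcal V$ be the span of $\tref$ and the forget features. Let $O_Z$ be the orthogonal map that equals $I$ on $\mathcal V$ and $-I$ on $\mathcal V^\perp$. Write $U\cdot Z$ for the dataset obtained by applying an orthogonal map $U$ to every feature. Both models in Eq.~\eqref{eq:interp} are equivariant, so
\[
O_{U\cdot Z}\cdot(U\cdot Z)=(UO_Z)\cdot Z .
\]
Take $U$ to be Haar distributed and independent of $Z$. Then $UO_Z$ is also Haar distributed given $Z$. It follows that $O_Z\cdot Z$ has the same law as $Z$.

These two datasets give the algorithm the same input. Their retrained models are mirror images, at distance $2\operatorname{dist}(\tret,\mathcal V)$ from each other. Hence $\|\hat\theta-\tret\|\ge\operatorname{dist}(\tret,\mathcal V)$ with probability at least $1/2$.

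We now bound this distance. With probability at least $0.99$, $\|\Gamma-I\|\le\zeta:=C\sqrt{n/d}$. Let $v=M\Gamma^{-1}\one$ and $q=\Gamma_{rf}v_f$. In the basis $z_1,\dots,z_n$, the retain coefficients of $\tret$ and $\tref$ are $M\Gamma_{rr}^{-1}\one$ and $\Gamma_{rr}^{-1}(M\one-q)$. Let $\Pi_0$ be the projection onto $\one^\perp\subset\R^k$. For small $\zeta$ we have $\|q\|\le M\sqrt k$, and so
\[
\operatorname{dist}(\tret,\mathcal V)\ge c\min_{s\in\R}\|M\one-s(M\one-q)\|
=c\,\frac{M\sqrt k\,\|\Pi_0q\|}{\|M\one-q\|}\ge\frac c2\|\Pi_0q\| .
\]
Next, $q=MZ_rZ_f^\top\one+O(\zeta^2M\sqrt n)$. Given $Z_f$, the first term has i.i.d.\ Gaussian entries of variance $M^2\|Z_f^\top\one\|^2/d$. This variance is at least $M^2m/(2d)$ on the event above. Hence, with probability at least $0.98$,
\[
\|\Pi_0q\|\ge cM\sqrt{km/d}-CM\sqrt n\,(n/d)\ge c'M\sqrt n\,\sqrt{n/d},
\]
provided $d/n$ is large enough. Finally, $\|\tref-\tret\|\le\|\tref\|\le2M\sqrt n$. The claim follows with probability at least $0.48$. \qed

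\subsection{Proof of Lemma~\ref{lem:good}}\label{pf:good}

Let $\xi>0$ be a small constant. The constants in the estimates below do not depend on it. We choose $\xi$ first, and then take $C_0$ large and $d(\log n)^2/n$ small in terms of $\xi$. We discard at most ten events, each of probability at most $0.01$.

The first standard fact in Appendix~\ref{pf:lower} gives $\|\Sigma-I\|\le C\tau\le\xi$, and also the required bounds on $S_f$ and $S$. Given $\Sigma$, Assumption~\ref{ass} holds with $\theta^\circ=0$, $H=\Sigma/4$ and a universal $K$. Apply Lemma~\ref{lem:unif} to the full and retain samples. On $\|\theta\|\le\xi$ it gives
\begin{equation}\label{eq:J}
J=\tfrac n4\big(I+O(\xi)\big),\qquad J_r=\tfrac k4\big(I+O(\xi)\big).
\end{equation}
Together with Eq.~\eqref{eq:u1}, this shows that both estimators exist, are unique, and have norm at most $C\sqrt{d/n}$. In particular the convex hull condition holds, as do the required bounds on $J$ and $J_r$. Since $F_r(Z,0)=\frac12Z_r^\top\one$ is Gaussian, the second standard fact and Eq.~\eqref{eq:J} give $\|\tret\|\ge c\sqrt{d/n}$.

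Let $g'=F_f(Z,\tret)$, and condition on $\Sigma$ and $Z_r$. The summands of $g'$ are i.i.d. By Gaussian integration by parts, each has mean of norm at most $\|\tret\|/2$. Hence $\E\|g'\|^2\le2md+Cm^2d/n$, and Markov's inequality gives $\|g'\|\le C\sqrt{md}$.

The forget margins $z_i^\top\tret$ have variance $O(d/n)$. By Markov's inequality, at least half of them lie in $[-1,1]$, so $\sum_i\sigma(-z_i^\top\tret)^2\ge m/32$. Condition on these margins as well. The component of $g'$ orthogonal to $\tret$ is then Gaussian, with covariance at least $(m/64)I$ on that subspace. By the second standard fact, its norm is at least $c\sqrt{md}$. Thus $\sin\angle(g',\tret)\ge c$.

Put $\delta^*=\tret-\tref$. We have
\[
g'=F(Z,\tret)-F(Z,\tref),\qquad g=F_r(Z,\tret)-F_r(Z,\tref).
\]
By Eq.~\eqref{eq:J}, $\delta^*\ne0$, and both $g$ and $g'$ make an angle $O(\xi)$ with $-\delta^*$. For small $\xi$ it follows that $\sin\angle(\delta^*,\tret)\ge c$. The law of sines gives
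\[
\sin\angle(\delta^*,\tref)=\frac{\|\tret\|}{\|\tref\|}\sin\angle(\delta^*,\tret)\ge c .
\]
Hence $w^\top g/\|g\|=\sin\angle(g,\tref)\ge c$, and in particular $Z\in\Omega$. Using the angle between $g$ and $-\delta^*$ once more, $|\omega|=|w^\top\delta^*|\ge c\|\delta^*\|$. \qed

\end{document}
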